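# Data flows over M clouds with latencies and a relaxed budget: the asymptotic approximation threshold is 2M−1 under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data flow that is spread over several clouds loses time whenever an intermediate result changes cloud. We study flows that are arbitrary directed acyclic graphs. For each task, each of $M\ge2$ providers bids a price that is a non-increasing function of the running time. Shipping is free of charge and takes a time given by a metric on the clouds. The goal is to meet a deadline within a budget. We prove three results. (i) A polynomial algorithm exceeds the deadline by a factor of $2M-1+\epsilon$, plus $O(M)$ times the largest latency, and the budget by a factor of $O(M/\epsilon)$. (ii) Assuming the Unique Games Conjecture and P ≠ NP, no factor below $2M-1$ is possible on any metric, whatever constants are allowed for the budget factor and the additive term. (iii) If shipping delays or fees vary from arc to arc, every constant factor is NP-hard already for two clouds. The threshold in (i) and (ii) equals the deterministic competitive ratio of metrical task systems, although the problem is offline.

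**Categories and Subject Descriptors**

H.2.4 [**Database Management**]: Systems; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Sequencing and scheduling

## 1. INTRODUCTION

An analysis flow is a directed acyclic graph (DAG) of tasks, and different tasks may be served best by different clouds. Since clouds are elastic, a provider can run many tasks at once and can finish a task sooner at a higher price. An optimizer therefore chooses both a cloud and a point on a delay-cost curve for every task.

Tsamoura, Gounaris and Tsichlas [23], extending [19], study this problem under two simplifications. The flow is given as a sequence of stages, called *strides*, and shipping results between strides is ignored. They find the optimum for convex user functions and approximate it closely for the others. They name shipping as a main direction for further work.

We remove both simplifications. The flow is any DAG, and a result needs time $\delta(i,j)$ to travel from cloud $i$ to cloud $j$, where $\delta$ is a metric. This models flows in which latency dominates the transfer time, or in which intermediate results have equal sizes. Earlier work on such models gives NP-hardness and algorithms for tree-like or series-parallel flows [1, 10]. We know of no earlier guarantee that depends only on $M$ for general DAGs with latencies.

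Our contribution is to determine how much delay an efficient optimizer must lose when it may overspend by a constant factor. Up to an additive term that depends only on the metric, the answer is a factor of $2M-1$, and it is the same for every metric.

- The upper bound (Theorem 1) is unconditional and holds for arbitrary non-increasing bids.
- The lower bound (Theorem 2) assumes the Unique Games Conjecture (UGC) and P ≠ NP. A proof of the UGC has recently been announced [18]. Granting it, only P ≠ NP is needed.
- Some restriction on shipping is necessary. With arc-dependent volumes or fees, no factor that depends only on $M$ is possible unless P = NP (Theorem 3).

The number $2M-1$ comes from online computation [4]. A task lies on many paths but receives one cloud. A placement thus resembles a deterministic online algorithm, and the critical path acts as its adversary. The difficulty in the lower bound is that the optimal placement faces the same adversary. We build flows in which the optimum can average over $2M-1$ strategies, while an efficient algorithm cannot.

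Sec. 2 collects the tools and Sec. 3 defines the problem. The upper and lower bounds are proved in Sec. 4 and 5. Sec. 6 treats arc-dependent shipping. Related work is discussed in Sec. 7, and Sec. 8 concludes.

## 2. BACKGROUND

**Metrical task systems.** A server moves in a metric space with $M$ points and processes a sequence of tasks, paying for movement and for processing. Borodin, Linial and Saks [4] proved that the optimal deterministic competitive ratio is $2M-1$. We borrow the route followed by their algorithm and the averaging form of the lower bound [3, 15], and we prove the properties that we need.

**Unique games.** A unique game is a bipartite multigraph $(A,B,E)$ with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ on each edge. A labeling $\lambda:A\cup B\to[R]$ satisfies $e=(a,b)$ if $\pi_e(\lambda(a))=\lambda(b)$. The *value* is the largest fraction of edges that a labeling satisfies. The UGC [11] states that for all $\zeta,s>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $s$.

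We need the degree to be fixed before $\zeta$. This follows from expander-based degree reduction, as in [7].

LEMMA 1. *Assume the UGC. For every $s>0$ there is a $\nu$ such that, for every $\zeta>0$ and a suitable $R$, the above problem is NP-hard on $\nu$-regular games.*

PROOF. Start from a game with parameters $\zeta$ and $s/2$. On the set of edges at each vertex, place a $\nu_0$-regular expander with normalized second singular value at most $s/4$. Here $\nu_0$ depends only on $s$.

Each side of the new game is a copy of $E$. For every $e=(a,b)$, every neighbor $e'$ of $e$ in the expander of $a$, and every neighbor $e''$ of $e$ in the expander of $b$, join the left copy of $e'$ to the right copy of $e''$ with permutation $\pi_e$. The new game is $\nu_0^2$-regular. Giving each left (right) copy the label of its left (right) endpoint shows that the value does not decrease.

Conversely, fix a labeling of the new game. Let $X_e\in\mathbb R^R$ be the label distribution of the left copies of the neighbors $e'$ of $e$. Let $X_a$ be that of the left copies of all edges at $a$. Define $X'_e$ and $X'_b$ likewise on the right. Applying the singular value bound to the indicator of each label and summing gives $\mathbb E_e\|X_e-X_a\|_2^2\le(s/4)^2$, and the same holds on the right. All these vectors have norm at most 1, so the satisfied fraction is
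$$\mathbb E_e\langle\pi_eX_e,X'_e\rangle\le\mathbb E_e\langle\pi_eX_a,X'_b\rangle+s/2 .$$
The expectation on the right is the expected value of a random labeling of the old game. Hence the value grows by at most $s/2$. □

**Influences.** Let $\mu$ be a distribution of full support on a finite set $\Omega$, and let $0<\gamma<1$. For $f:\Omega^R\to[0,1]$, let $\tilde f(\omega)$ be the expectation of $f$ after each coordinate of $\omega$ is independently resampled from $\mu$ with probability $\gamma$. Put $I_i(f)=\mathbb E[\mathrm{Var}_{\omega_i}\tilde f]$. It is standard that $I_i$ is convex in $f$, that $I_i(f)\le1$, and that $\sum_iI_i(f)\le1/\gamma$.

A distribution on $\Omega\times\Omega$ is *connected* if its support is a connected bipartite graph on two copies of $\Omega$.

LEMMA 2 (Mossel [17]). *Let $P$ be connected, with both marginals $\mu$, and let $\eta>0$. There is a $\tau>0$ such that the following holds for all small enough $\gamma$ and all $R$. If $F,G:\Omega^R\to[0,1]$ have means at least $\eta$ and $\mathbb E_{P^R}[F(\omega)G(\omega')]=0$, then $I_i(F)>\tau$ or $I_i(G)>\tau$ for some $i$.*

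PROOF. Connectivity implies that $P$ has maximal correlation $\varrho<1$. Efron–Stein components of $F$ and $G$ on different sets are uncorrelated, and those on the same set of size $m$ have correlation at most $\varrho^m$ [17, Sec. 2]. Hence
$$\mathbb E[\tilde F\tilde G]\le\max_m\varrho^m\big(1-(1-\gamma)^{2m}\big),$$
which tends to 0 with $\gamma$. By [17, Theorem 1.14], there are $\tau,\xi>0$, depending only on $P$ and $\eta$, such that $\mathbb E[\tilde F\tilde G]\ge\xi$ whenever all $I_i(F)$ and $I_i(G)$ are at most $\tau$. For small $\gamma$ the two bounds are incompatible. □

## 3. PROBLEM FORMULATION

Table 1 lists the notation. A *flow* is a DAG whose nodes are tasks. The latencies form a metric $\delta$ with rational values on $M\ge2$ clouds.

The *bid* of cloud $j$ for task $v$ is a non-increasing function $l_{v,j}:[0,\infty)\to[0,\infty]$. Its value at $p$ is the price of running $v$ on $j$ in time $p$, and $\infty$ means that there is no such offer. We assume only that a bid can be evaluated at rational points in polynomial time. This covers piecewise linear and stepwise bids.

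**Table 1: Notation**

| Symbol | Description |
|---|---|
| $n$ | Number of tasks |
| $N$ | Largest number of tasks on a path |
| $M$ | Number of clouds |
| $\delta(i,j)$, $\Delta$ | Latency between clouds $i$ and $j$; largest latency |
| $l_{v,j}(p)$ | Bid of cloud $j$ for task $v$ |
| $\sigma(v)$, $p_v$ | Cloud and running time of task $v$ |
| $d$, $c$ | Delay and cost of a plan |
| $D$ | Deadline |

A *plan* chooses $\sigma(v)$ and $p_v$ for every task. Each task runs once, a cloud can run any number of tasks concurrently, and a task starts when its inputs have arrived. The cost and the delay are
$$c=\sum_vl_{v,\sigma(v)}(p_v),\qquad d=\max_{v_1\to\dots\to v_k}\Big(\sum_{i=1}^kp_{v_i}+\sum_{i=1}^{k-1}\delta(\sigma(v_i),\sigma(v_{i+1}))\Big).\tag{1}$$
The setting of [23] corresponds to a single path with the latency terms omitted.

An *$(\alpha,\beta)$-approximation* is a polynomial algorithm that receives a flow and a deadline $D$. Whenever some plan has delay at most $D$ and finite cost $C$, it returns a plan with
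$$d\le\alpha D+\kappa,\qquad c\le\beta C.\tag{2}$$
The constant $\kappa$ may depend on the metric and the algorithm, but not on the flow or on $D$. The *threshold* of a metric is the infimum of the $\alpha$ for which an $(\alpha,\beta)$-approximation exists with some constant $\beta$.

## 4. THE UPPER BOUND

We call our algorithm Tour-Windows-Rounding (TWR); see Fig. 1. It first builds a tour of the clouds that does not depend on the bids or the arcs. It then gives each task a window of the tour, and finally picks a cloud from each window.

Fix $0<\epsilon\le1$ and $\beta>1$. Time is measured in units of $h=\epsilon(D+\Delta)/(2N)$. The rounded latencies $\delta'=\lceil\delta/h\rceil$ form an integer metric, whose largest value we denote by $\Delta'$. Put $T=\lfloor D/h\rfloor+2N-1$. Then
$$h(T+\Delta')\le(1+\epsilon)(D+\Delta).\tag{3}$$

```
Inputs:  flow, bids, latencies, deadline D, parameters ε and β
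Output:  a plan (σ, p)

1: set all clocks w_1, ..., w_M to 0;  j := 1
2: while min_i w_i < T do
3:    while some i ≠ j has w_j = w_i + δ'(i,j) do  j := i      {move}
4:    w_j := w_j + 1;  append j to the tour                    {step}
5: find a window assignment minimizing Σ_v ψ_v(a_v, b_v)
6: for all tasks v do
7:    c_v := least c ≥ 0 with Γ_{v,c}(b_v) − Γ_{v,c}(a_v) ≥ 1 − 1/β
8:    σ(v) := a cloud j in the window of v minimizing t_{v,j}(c_v)
9:    p_v := h · t_{v,σ(v)}(c_v)
```
**Figure 1: The TWR algorithm.** The quantities in lines 5–9 are defined after Lemma 3.

LEMMA 3. *Lines 1–4 produce a sequence of steps $j_1,\dots,j_S$ such that:*

*(a) $S\le M(T+\Delta')$;*

*(b) $\sum_{r<S}\delta'(j_r,j_{r+1})\le(M-1)(T+\Delta')$;*

*(c) if $t\ge1$ and $t+\delta'(i,j)<t'\le T$, then the $t$-th step at cloud $i$ precedes the $t'$-th step at cloud $j$.*

PROOF. The inequalities $w_j\le w_i+\delta'(i,j)$ hold throughout, because a clock is raised only when all its inequalities with $i\ne j$ are strict. Each move leads to a smaller clock, so line 3 terminates. The smallest clock never exceeds $T$, so no clock exceeds $T+\Delta'$. This proves termination and (a).

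Let $\Psi$ be the sum of the clocks of all clouds other than the current one. A step leaves $\Psi$ unchanged. A move from $j$ to $i$ raises it by $w_j-w_i=\delta'(i,j)$. The total length of the moves therefore equals the final value of $\Psi$, and (b) follows by the triangle inequality.

Just before the $t'$-th step at $j$, we have $w_i\ge t'-1-\delta'(i,j)\ge t$. This proves (c). □

For a price $c\ge0$, let $t_{v,j}(c)$ be the least $t\in\{1,\dots,T\}$ with $l_{v,j}(th)\le c$, or $\infty$ if there is none. Define
$$\Gamma_{v,c}(b)=\sum_{r=1}^{b}\frac1{t_{v,j_r}(c)},\qquad \psi_v(a,b)=\int_0^\infty\max\{0,\;1-\Gamma_{v,c}(b)+\Gamma_{v,c}(a)\}\,dc .$$
Thus $\Gamma_{v,c}(b)-\Gamma_{v,c}(a)$ is the fraction of $v$ that steps $a+1,\dots,b$ would complete at price $c$, if the task could follow the tour.

Let $\bar c_v$ be the largest finite value among the samples $l_{v,j}(th)$. A *window assignment* consists of integers $a_v,b_v\in\{0,\dots,S\}$ with
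$$b_u\le a_v\ \text{ for every arc }u\to v,\qquad\Gamma_{v,\bar c_v}(b_v)\ge\Gamma_{v,\bar c_v}(a_v)+1\ \text{ for every }v.\tag{4}$$
The *window* of $v$ consists of steps $a_v+1,\dots,b_v$. By (4), it is nonempty and $\psi_v(a_v,b_v)$ is finite.

LEMMA 4. *Suppose that some plan has delay at most $D$ and finite cost $C$. Then some window assignment has $\sum_v\psi_v(a_v,b_v)\le C$, and line 5 takes polynomial time.*

PROOF. In the given plan, replace $p_v$ by $p'_v=\lfloor p_v/h\rfloor+1$ units and $\delta$ by $\delta'$. A path gains at most $2N-1$ units, so the delay is an integer that is at most $T$. Let $x_v$ be the resulting start time of $v$.

Let the window of $v$ run from the $(x_v+1)$-th to the $(x_v+p'_v)$-th step at cloud $\sigma(v)$. For an arc $u\to v$ we have $x_u+p'_u+\delta'(\sigma(u),\sigma(v))<x_v+1$, so $b_u\le a_v$ by Lemma 3(c). The window contains $p'_v$ steps at $\sigma(v)$. Hence $\Gamma_{v,c}(b_v)-\Gamma_{v,c}(a_v)\ge1$ for all $c\ge l_{v,\sigma(v)}(p'_vh)$. This gives (4), and also $\psi_v(a_v,b_v)\le l_{v,\sigma(v)}(p_v)$.

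For the running time, let $\phi$ be convex and $\Gamma$ non-decreasing. For $a\le a'$ and $b\le b'$,
$$\phi(\Gamma(b)-\Gamma(a))+\phi(\Gamma(b')-\Gamma(a'))\le\phi(\Gamma(b')-\Gamma(a))+\phi(\Gamma(b)-\Gamma(a')),$$
because the arguments on the right have the same sum and are at least as far apart. So the objective is submodular under coordinatewise minimum and maximum. It is easy to evaluate, since each integrand changes at no more than $MT$ prices.

Encode each variable $y$ by the statements "$y\ge r$" for $r=1,\dots,S$. The constraints (4) become implications between statements, together with some fixed truth values. Line 5 is thus the minimization of a submodular function over an explicitly given ring family, which takes polynomial time [20]. The ground set has size $2nS=O(nMN/\epsilon)$. □

THEOREM 1. *Suppose that some plan has delay at most $D$ and finite cost $C$. In time polynomial in the input size and $1/\epsilon$, TWR returns a plan with*
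$$d\le(1+\epsilon)\Big(2M-1+\frac M{\beta-1}\Big)(D+\Delta),\qquad c\le\beta C .$$
*In particular, there is a $(2M-1+\epsilon,\,O(M/\epsilon))$-approximation with $\kappa\le 2M\Delta$.*

PROOF. The price $c_v$ of line 7 exists by (4). For $c<c_v$ the integrand of $\psi_v$ exceeds $1/\beta$, so $c_v\le\beta\psi_v(a_v,b_v)$. Task $v$ costs at most $c_v$, and Lemma 4 gives the bound on the cost.

By line 8, each step in the window of $v$ contributes at most $h/p_v$ to $\Gamma_{v,c_v}$. Therefore
$$p_v\le h\,(b_v-a_v)\,\frac{\beta}{\beta-1}.$$
Along any path of the flow, the windows are disjoint and appear in order. So the running times on the path sum to at most $hS\beta/(\beta-1)$. The clouds on the path form a subsequence of the tour, so its latencies sum to at most $h$ times the sum in Lemma 3(b). Altogether,
$$d\le h(T+\Delta')\Big(\frac{M\beta}{\beta-1}+M-1\Big),$$
and (3) gives the stated bound. For the last claim, use accuracy $\epsilon/(4M)$ and $\beta=1+2M/\epsilon$. □

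The next corollary gives one set of plans that serves every user trade-off function.

COROLLARY 1. *Given $\bar d$, one can compute in polynomial time a set of plans with the following property. For every plan with delay $d\le\bar d$ and finite cost $c$, the set contains a plan with delay at most $2M(d+\Delta)$ and cost at most $2Mc$.*

PROOF. Run TWR with $\beta=2M$, $\epsilon=1/(20M)$ and $D+\Delta=(1+\epsilon)^i\Delta$ for $i=0,1,\dots$, until $D\ge\bar d$. The delay factor is at most $(1+\epsilon)^2(2M-1/3)\le2M$. □

For short deadlines, the additive term can be traded for a larger factor.

COROLLARY 2. *For $D>0$, a variant of TWR achieves $d\le(1+\epsilon)\big(5M-4+\frac M{\beta-1}\big)D$ and $c\le\beta C$.*

PROOF. Take $h=\epsilon D/(2N)$, so that $hT\le(1+\epsilon)D$. Join two clouds if their latency is at most $D$, and call the resulting components *clusters*. A plan of delay at most $D$ keeps each weakly connected component of the flow inside one cluster. We solve every component on every cluster and keep the cheapest result for each component.

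List the clouds of a cluster in preorder of a spanning tree. The $\delta'$-distances between consecutive clouds sum to at most $2(M-1)T$. Visit the listed clouds $k$ in turn. While $w_k<T$, repeat lines 3–4 starting from $k$ until a step raises some clock to $T$, and then return to $k$.

No clock exceeds $T$. A return, or a passage to the next listed cloud, leaves a cloud whose clock is $T$, so it does not decrease $\Psi$. The moves therefore have total length at most $(M-1)T$, and by the triangle inequality so do the returns. This tour has at most $MT$ steps and length at most $4(M-1)T$, and it satisfies Lemma 3(c). The rest of the analysis is unchanged. □

**Flat bids.** Call the bids *flat* if every $l_{v,j}$ is constant, so that only shipping takes time. Then $t_{v,j}(c)\in\{1,\infty\}$, the values of $\Gamma_{v,c}$ are integers, and $c_v=\psi_v(a_v,b_v)$. Setting every $p_v$ to 0 gives $d\le(1+\epsilon)(M-1)(D+\Delta)$ and $c\le C$.

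## 5. THE LOWER BOUND

Fix a metric and constants $0<\alpha<2M-1$, $\beta\ge1$ and $\kappa$. We show through a sequence of lemmas that (2) cannot be guaranteed. Put $\rho=2M-1$. Choose the unit of time so that all latencies are integers and the smallest positive latency $\delta_0$ satisfies $\rho/(1+1/\delta_0)>\alpha$.

The building block is a tree on which every plan is slow at some leaf, while a random one of $\rho$ fixed plans is fast on average at each leaf.

LEMMA 5. *There are an out-tree flow $\mathcal T$ whose bids take only the values $0$ and $\infty$, integers $L$ and $q$ with $L>\alpha(q+1)$, and $\rho$ plans of cost 0 with the root on cloud 1, such that:*

*(a) every plan of $\mathcal T$ of finite cost has delay at least $L$;*

*(b) for every leaf $\ell$, the integers $Y(1,\ell),\dots,Y(\rho,\ell)$ have average less than $q$, where $Y(r,\ell)$ is $\Delta$ plus the finishing time of $\ell$ in plan $r$.*

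PROOF. The tasks are words over $[M]$. The *length* of a word $j_1\cdots j_m$ is
$$\sum_{i<m}\max\{1,\delta(j_i,j_{i+1})\}.$$
The root is the empty word. A word of length less than $L$ has its $M$ one-letter extensions as children, and the other words reached are leaves. The root is free and instantaneous on every cloud. A word ending in $j$ is free and instantaneous on every cloud except $j$. On $j$, its bid is $\infty$ for $p<1$ and $0$ for $p\ge1$.

For (a), take a plan $\sigma$ and follow the path given by $j_1=\sigma(\text{root})$ and $j_{i+1}=\sigma(j_1\cdots j_i)$. The task $j_1\cdots j_i$ runs on $j_{i+1}$, and its parent runs on $j_i$. If these clouds are equal, the task takes time at least 1. Otherwise its input takes time $\delta(j_i,j_{i+1})$. The delay of the path is thus at least the length of its leaf, which is at least $L$.

For (b), we maintain the following invariant. At a word ending in $j$, one of the $\rho$ plans uses cloud $j$, and two use each other cloud. At one-letter words we arrange this arbitrarily. When $j$ is followed by $j$, no plan changes cloud. When it is followed by $j'\ne j$, one of the two plans on $j'$ changes to $j$. All plans use the shortest free running times.

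Appending $j'$ after $j$ takes the $\rho$ plans a total time of
$$1+\delta(j,j')\le(1+1/\delta_0)\max\{1,\delta(j,j')\}.$$
The first letter takes them at most $\rho\Delta+1$, and every leaf has length at most $L+\Delta$. So the average in (b) is at most
$$2\Delta+\frac{1+(1+1/\delta_0)(L+\Delta)}{\rho}.$$
Let $q$ be the least integer greater than this number. As $L\to\infty$, the ratio $L/(q+1)$ tends to $\rho/(1+1/\delta_0)>\alpha$, so a large $L$ works. □

Let $n_0$ be the number of tasks of $\mathcal T$, and let $Y^*=\max_{r,\ell}Y(r,\ell)$.

We will arrange copies of $\mathcal T$ in $K$ layers. In the intended plan, a copy in layer $k$ starts at time $kq+x$, where $x\in\{0,\dots,K\}$ is its *lag*, and follows one of the $\rho$ plans. Accordingly, let $\Omega=\{0,\dots,K\}\times[\rho]$. Call a pair $((x,r),(x',r'))$ *$\ell$-compatible* if
$$x'\ge\min\{K,\;x+Y(r,\ell)-q\}.\tag{5}$$
By Lemma 5(b), the lag has a negative drift through every leaf. This allows one lag distribution, with a geometric tail, to serve all leaves.

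LEMMA 6. *There is a rational $z>1$ with the following property for every $K\ge1$. Let $\mu$ be the distribution on $\Omega$ in which $\Pr[x\ge t]=z^{-t}$ for $0\le t\le K$, and $r$ is uniform and independent of $x$. Then for every leaf $\ell$ there is a connected distribution $P_\ell$ on $\ell$-compatible pairs with both marginals $\mu$.*

PROOF. The function $z\mapsto\mathbb E_r\,z^{Y(r,\ell)-q}$ has value 1 and negative derivative at $z=1$. Choose a rational $z>1$ at which it is less than 1 for every leaf.

Fix $\ell$, and let $y$ be $x+Y(r,\ell)-q$ clipped to $[0,K]$. Since $\Pr[x\ge t]\le z^{-t}$ for every integer $t$,
$$\Pr[y\ge t]\le z^{-t}\,\mathbb E_r\,z^{Y(r,\ell)-q}<z^{-t}\qquad(1\le t\le K).$$
For a small $\theta>0$, the numbers $(z^{-t}-\theta)/(1-\theta)$ are therefore the tail probabilities of a variable $x''$ on $\{0,\dots,K\}$ that stochastically dominates $y$. Couple $x''$ with $(x,r)$ so that $x''\ge y$.

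With an independent coin, put $x'=K$ with probability $\theta$, and $x'=x''$ otherwise. Let $r'$ be uniform and independent. Then $(x',r')$ has distribution $\mu$, and (5) holds. In the support, every left element is adjacent to $(K,1)$ and every right element has a neighbor. Hence the support is connected. □

**Parameters.** We choose the remaining constants in the following order.

1. Choose $K$ so large that $KL>\alpha K(q+1)+\kappa$ and $Kn_0z^{Y^*-K}\le1/(16\beta)$.
2. Choose $\gamma$ and $\tau$ so that Lemma 2 holds for every $P_\ell$ with $\eta=1/(4n_0)$.
3. Choose $0<s<\gamma\tau^2/(8Kn_0)$, and take $\nu$ from Lemma 1.
4. Choose $\zeta>0$ with $Kn_0\zeta\nu^{2K}\le1/(16\beta)$, and take $R$ from Lemma 1.

**The reduction.** Take a $\nu$-regular game $(A,B,E)$. For every layer $k\in\{0,\dots,K-1\}$, every $a\in A$ and every $\omega\in\Omega^R$, create a copy $(k,a,\omega)$ of $\mathcal T$. Its *weight* is $\mu^R(\omega)/|A|$, so each layer has total weight 1.

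In the bids of cloud 1, replace the value $\infty$ by the weight of the copy. A copy can now be *rushed*: all its tasks run on cloud 1 in time 0, at a cost of at most $n_0$ times its weight. Conversely, a copy of positive cost costs at least its weight, and Lemma 5(a) applies to every copy of cost 0.

Write $(\omega\circ\pi)_i=\omega_{\pi(i)}$. Consider a layer $k<K-1$, a leaf $\ell$, two edges $e=(a,b)$ and $e'=(a',b)$ with the same right endpoint, and $\omega,\omega'\in\Omega^R$ such that every pair $(\omega_i,\omega'_i)$ is $\ell$-compatible. For each such choice, add an arc from leaf $\ell$ of $(k,a,\omega\circ\pi_e)$ to the root of $(k+1,a',\omega'\circ\pi_{e'})$. All parameters are constants, so the flow has polynomial size.

LEMMA 7. *If the game has value at least $1-\zeta$, then some plan has delay at most $D=K(q+1)$ and cost at most $1/(8\beta)$.*

PROOF. Fix a labeling $\lambda$ that attains the value. Let $Z_0\subseteq A$ consist of the neighbors of the right endpoints of violated edges. Let $Z_{k+1}\supseteq Z_k$ consist of the vertices of $A$ that share a neighbor with a vertex of $Z_k$. Then $|Z_k|\le\zeta\nu^{2k+2}|A|$.

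For a copy $(k,a,\omega)$, write $\omega_{\lambda(a)}=(x,r)$ and schedule the copy as follows.

- If $a\in Z_k$, rush it at time $D$.
- If $a\notin Z_k$ and $x>K-Y^*$, rush it at time $kq+x$.
- Otherwise, start it at time $kq+x$ and use plan $r$.

Every root is on cloud 1, and the output of every leaf can reach cloud 1 by time $D$. In particular, all arcs into copies of the first kind are respected.

Consider an arc defined by $k,\ell,e,e',\omega,\omega'$ with $a'\notin Z_{k+1}$. Then $a\notin Z_k$. Also $a'\notin Z_0$, so both $e$ and $e'$ are satisfied. The two copies are therefore scheduled according to $\omega_{\lambda(b)}=(x,r)$ and $\omega'_{\lambda(b)}=(x',r')$, which satisfy (5).

If the first copy is rushed, its output is on cloud 1 at time $kq+x$, and (5) gives $x'\ge x-q$. Otherwise the output is there by time $kq+x+Y(r,\ell)$. In that case $x+Y(r,\ell)\le K$, so (5) gives $x'\ge x+Y(r,\ell)-q$. In both cases the output arrives by the start time $(k+1)q+x'$ of the second copy.

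The schedule is thus feasible. Only rushed copies have a cost, and the total is at most $Kn_0(\zeta\nu^{2K}+z^{Y^*-K})\le1/(8\beta)$. □

LEMMA 8. *If the game has value at most $s$, then every plan of cost at most $1/8$ has delay at least $KL$.*

PROOF. Suppose that a plan has cost at most $1/8$ and delay less than $KL$. Define two families of indicator functions on $\Omega^R$:

- $f_{k,a,\ell}(\omega)=1$ if leaf $\ell$ of copy $(k,a,\omega)$ finishes at time $(k+1)L$ or later;
- $g_{k,a}(\omega)=1$ if the root of that copy starts before time $kL$.

For $b\in B$, average over the edges $e=(a,b)$ at $b$:
$$F_{k,b,\ell}(\omega)=\mathbb E_e\,f_{k,a,\ell}(\omega\circ\pi_e),\qquad G_{k,b}(\omega)=\mathbb E_e\,g_{k,a}(\omega\circ\pi_e).$$
No arc leads from a leaf that finishes at $(k+1)L$ or later to a root that starts before that time. Hence, for $k<K-1$,
$$\mathbb E_{P_\ell^R}\big[F_{k,b,\ell}(\omega)\,G_{k+1,b}(\omega')\big]=0.\tag{6}$$

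By a *random copy at $b$* in layer $k$ we mean $(k,a,\omega\circ\pi_e)$, for a random edge $e=(a,b)$ and $\omega\sim\mu^R$. If $b$ is uniform too, each copy in the layer is drawn with probability equal to its weight. The copies of positive cost have total weight at most $1/8$. By Markov's inequality, at least half of the vertices $b$ are *good*, meaning that the probabilities that a random copy at $b$ has positive cost sum over the layers to at most $1/4$.

Fix a good $b$. Since $G_{0,b}=0$, there is a last layer $k$ with $\mathbb E\,G_{k,b}\le1/2$. With probability at least $1/4$, a random copy at $b$ in this layer has cost 0 and starts at time $kL$ or later. By Lemma 5(a), one of its leaves then finishes at time $(k+1)L$ or later. So $\mathbb E\,F_{k,b,\ell}\ge\eta$ for some leaf $\ell$.

As the delay is less than $KL$, we must have $k<K-1$. The choice of $k$ then gives $\mathbb E\,G_{k+1,b}>1/2$. By (6) and Lemma 2, some coordinate $i$ has $I_i(F_{k,b,\ell})>\tau$ or $I_i(G_{k+1,b})>\tau$. Give $b$ the label $i$.

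For $a\in A$, list the coordinates at which one of the at most $Kn_0$ functions $f_{k,a,\ell}$ and $g_{k,a}$ has influence at least $\tau/2$. The list has at most $2Kn_0/(\gamma\tau)$ entries. By convexity of $I_i$, if a good $b$ has label $i$, then $\pi_e^{-1}(i)$ is on the list of $a$ for at least a $\tau/2$ fraction of the edges $e=(a,b)$.

Label each $a$ with a random entry of its list, and choose all undefined labels arbitrarily. The expected fraction of satisfied edges is at least
$$\frac12\cdot\frac\tau2\cdot\frac{\gamma\tau}{2Kn_0}>s,$$
a contradiction. □

THEOREM 2. *Assume the UGC and P ≠ NP. On every metric with $M\ge2$ clouds, there is no $(\alpha,\beta)$-approximation with $\alpha<2M-1$ and constant $\beta$. Consequently, the threshold of every such metric is exactly $2M-1$.*

PROOF. Run such an algorithm on the flow above with $D=K(q+1)$. If the game has value at least $1-\zeta$, then by Lemma 7 it returns a plan of cost at most $1/8$ and delay at most $\alpha D+\kappa<KL$. If the value is at most $s$, then by Lemma 8 no such plan exists. The algorithm therefore solves the NP-hard problem of Lemma 1. Theorem 1 supplies the matching upper bound. □

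The next two consequences hold under the same assumptions.

**Linear user functions.** In [23], linear user functions can be optimized exactly in polynomial time. Here that fails. Maximizing the satisfaction $u(d)-c$ for a linear $u$ of slope $-1/(8KL)$ means minimizing $d/(8KL)+c$. The minimum is at most $(1/\alpha+1/\beta)/8$ in Lemma 7 and at least $1/8$ in Lemma 8. Since $\beta$ is arbitrary, a weighted sum of delay and cost cannot be approximated within any constant below $2M-1$.

**Flat bids.** For flat bids the threshold is exactly $M-1$. The upper bound was shown in Sec. 4. For the lower bound, take $\rho=M-1$ and $\alpha<\rho$, and change Lemma 5 as follows.

Use only words without equal adjacent letters, and let a word ending in $j$ have the constant bid $\infty$ on cloud $j$. The path in (a) now changes cloud at every task. In (b), keep one plan on each cloud other than the last letter $j$. When $j'$ is appended, the plan on $j'$ changes to $j$, for a total time of $\delta(j,j')$. The remaining proofs use only the statement of Lemma 5, and the reduction keeps the bids flat.

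## 6. ARC-DEPENDENT SHIPPING

There are two natural extensions of Eq. (1). An arc may have a *volume* that multiplies its latency. It may also have a *fee* that is added to the cost when its ends are on different clouds.

If there are no fees and all volumes lie in $[1,V]$, we can run TWR as if every volume were 1. Its proof then gives Theorem 1 with $M+V(M-1)$ in place of $2M-1$. Without such restrictions, no factor that depends only on $M$ is possible.

THEOREM 3. *Let $M=2$ and $\delta(1,2)=1$, and fix $0<\epsilon<1$. Unless P = NP, no polynomial algorithm approximates the delay within a factor of $2^{\log^{1-\epsilon}n}$ in either of these settings:*

*(a) arcs have volumes, and all finite prices are 0;*

*(b) arcs have fees and unit volumes, and the budget may be exceeded by any factor.*

PROOF. An instance of Label Cut is a connected graph with two terminals, whose edges carry labels $1,\dots,Q$, each used at least once. For a vertex set $X$ that contains the first terminal but not the second, let $\mathrm{val}(X)$ be the number of distinct labels on edges leaving $X$. For every fixed $\epsilon>0$, it is NP-hard to approximate the minimum within $2^{\log^{1-\epsilon}m}$, where $m$ is the input size [24].

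All our tasks are free and instantaneous. Create a task for each vertex, with the two terminals restricted to clouds 1 and 2, respectively. Create tasks $o_0,\dots,o_Q$. For each edge $\{y,y'\}$ with label $k$, put a chain of $2Q+1$ new tasks between $o_{k-1}$ and $o_k$. Each chain task receives one more arc, called a *tie*, alternately from $y$ and from $y'$. Ties have volume $2Q^2$ in (a) and fee 1 in (b). All other arcs have volume 1 and no fee.

Given a plan, let $X$ be the set of vertices on cloud 1. Suppose that no tie joins different clouds. Then the chain of an edge has delay $2Q$ if the edge leaves $X$, and delay 0 otherwise. The arcs at $o_0,\dots,o_Q$ add at most $2Q$ to any path, so
$$2Q\,\mathrm{val}(X)\le d\le4Q\,\mathrm{val}(X).$$
Every $X$ arises from such a plan, at cost 0.

If some tie does join different clouds, then in (a) we still have $d\ge2Q^2\ge2Q\,\mathrm{val}(X)$. In (b) the cost is then positive, which no multiple of the budget 0 permits. So, by trying the deadlines $4Qk$ for $k=1,\dots,Q$, we turn a delay factor $\alpha$ into a factor $2\alpha$ for Label Cut. The flow has polynomial size and $\epsilon$ is arbitrary, which proves the theorem. □

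## 7. RELATED WORK

The bidding model comes from [23] and from the analysis of Mariposa by Papadimitriou and Yannakakis [19]. The closest work on general flows is that of Ait Aba, Munier Kordon and Pallez [1]. They consider two unbounded platforms with arc-dependent delays and no prices. They prove NP-hardness and solve special cases such as trees and series-parallel graphs. Theorem 3(a) shows that their problem has no constant-factor approximation unless P = NP. Kao et al. [10] give approximation schemes for tree-like flows under a cost constraint. Maack et al. [14] combine a cloud with one sequential server. The hardness results in [6, 9] concern machines that run one task at a time, whereas our clouds have no such limit.

With one cloud, our problem is the time-cost tradeoff problem. The decomposition by price and the rounding in line 7 adapt Skutella's bicriteria algorithm [21]. Line 5 is related to the minimum cut formulation for start-time dependent costs [16]. Svensson [22] and Daboul et al. [5] prove hardness of approximating the cost under a strict deadline. With one cloud, however, a large budget factor brings the delay factor arbitrarily close to 1 [21]. The loss in Theorem 2 is therefore caused by the latencies.

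The tour in Lemma 3 is a discrete version of the route in [4], and the choice of the fastest visited cloud follows the conversion of continuous schedules given there. Bhatia, Khuller and Naor [2] use a universal sequence of machines for a related problem in which only one machine works at a time. The plans in Lemma 5(b) are the usual adversaries of online lower bounds [3, 15]. The use of influences to enforce hard constraints follows [8, 13, 22]. What is new here is the window relaxation along the tour and the use of lags to turn an online lower bound into offline hardness.

If delays are summed over all tasks and arcs instead of along the critical path, the placement problem becomes metric labeling. That problem admits a factor polylogarithmic in $M$ [12].

## 8. CONCLUSIONS

We have given a polynomial algorithm for arbitrary flows and bids on $M$ clouds with metric latencies. With a constant factor on the budget, its asymptotic delay factor approaches $2M-1$. Under the UGC and P ≠ NP, this is optimal on every metric. For flat bids the corresponding threshold is $M-1$. With unrestricted volumes or with fees, every constant factor is NP-hard already for two clouds.

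Two questions remain open. Our lower bound uses prices, so a factor below $2M-1$ may be possible when only the delay matters. Also, for a fixed budget factor $\beta$, we have located the best delay factor only between $2M-1$ and $2M-1+M/(\beta-1)$.
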